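\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\DV}{\mathrm{DV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Near-Optimal Error Bounds and an Exact Stability Threshold\\ for the MINE Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutual information neural estimation (MINE) estimates a Kullback--Leibler (KL) divergence by stochastic gradient ascent. Its gradients are biased and its objective is non-convex. Existing error bounds either assume that the optimization is solved exactly, or treat a convex modification and have constants exponential in a smoothness norm $\beta$ of the log density ratio. We analyze the plain minibatch iteration, without projection or bias correction, for two families of networks of arbitrary depth. Suitably stopped, it has error $O\big(\beta^2(m^{-1}+\sqrt{(1+\chi^2)/T})\big)$ with width $m$ and $T$ samples. A sharper form of this bound is within a factor $O(\beta^2)$ of a local lower bound for all estimators, at every smooth pair $(P,Q)$ with divergence at least one. We also determine what happens without stopping. With batch size $B$, the expected training curve of a wide network stays bounded if and only if $Q(E)^B\le P(E)$ for every event $E$. In particular, an unbounded density ratio makes every batch size unstable. The usual moving-average correction does not repair this: at any fixed averaging rate, wide random feature networks diverge for every pair $P\ne Q$ of full support.
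\end{abstract}

\section{Introduction}

MINE \cite{belghazi} is a standard method for estimating KL divergence and mutual information from samples. It trains a neural network on the Donsker--Varadhan objective and reports the value reached. Foss and Lamperski \cite{foss} pointed out that the theory of MINE does not say whether this training works. They named two obstacles: the problem is non-convex, and the logarithm in the objective biases the stochastic gradients. This paper shows that the biased iteration works nearly as well as any estimator can when it is stopped in time, and gives the exact condition under which it breaks down when it is not.

\paragraph*{Related Work.}
Variational estimators are analyzed in \cite{nguyen,belghazi,sreekumar} under the assumption that the empirical objective is maximized exactly. In that setting, \cite{sreekumar} obtains the parametric rate for shallow networks. Bach \cite{bach} avoids the iteration by using a closed-form estimator.

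The closest work is \cite{foss}. It freezes the hidden layer, projects the output weights onto a box, and tracks the normalizing constant by a moving average whose rate tends to zero. The Donsker--Varadhan value of the resulting network is within $O(m^{-1/2}+T^{-1/3})$ of the divergence, with constants exponential in the smoothness norm. Biased minibatch gradients for nested expectations are also studied in \cite{hu,levy}. Uniform bounds on bias and variance, as used there, are exponential in the range of the network when applied to MINE.

Several difficulties of MINE are documented. Its minibatch value is not a bound on the divergence \cite{poole}, and its variance can be exponential in the divergence \cite{song}. Its outputs drift and can explode \cite{choi}. Distribution-free lower confidence bounds from $T$ samples cannot exceed order $\log T$ \cite{mcallester}.

\paragraph*{Contribution.}
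Our main result, Theorem~\ref{thm:main}, bounds the error of the number that minibatch MINE reports, including optimization error. The bound is polynomial in the smoothness norm, and its dependence on the tail of the density ratio matches a lower bound pair by pair. The proof never bounds the bias uniformly over networks. It compares each batch with a single set of weights, the importance weights of the true ratio.

Our second contribution describes long training runs. We compute the supremum of the minibatch objective (Proposition~\ref{prop:value}), deduce a necessary and sufficient condition for stability (Theorem~\ref{thm:long}), and show that a fixed moving average is unstable (Theorem~\ref{thm:average}).

We use several known ideas. The regret inequality is from \cite{zinkevich}, and comparing against a readout that ignores the trainable units is from \cite{shamir}. Measuring gradient noise only at the target follows \cite{moulines}. The estimates for importance weights are in the spirit of \cite{agapiou,chatterjee}. The mixture in the lower bound is from \cite{mcallester}.

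\section{Error Bounds and Stability for MINE}

\paragraph{Notation:}
$\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the supremum norm. The sample space is $\Omega=\{x\in\R^n:\|x\|\le R\}$, and $\sigma(s)=\max\{0,s\}$. The letter $C$ denotes a constant that may change between lines. It is universal unless stated otherwise.

\subsection{Background: KL Divergence and the Batch Objective}

Let $P\ll Q$ be probability measures on $\Omega$. Set
\[
r=\frac{dP}{dQ},\qquad g=\log r,\qquad D=\KL(P\|Q)=\E_P[g],\qquad V=\E_P[r]=1+\chi^2(P\|Q).
\]
The Donsker--Varadhan formula states that $D$ is the supremum over continuous $f$ of
\[
\DV(f)=\E_P[f]-\log\E_Q[e^f].
\]

A \emph{batch} consists of $B$ i.i.d.\ pairs $(x_i,y_i)$ with $x_i\sim P$ and $y_i\sim Q$. The two members of a pair may be dependent, as they are in \cite{belghazi} when $Q$ is the product of the marginals of $P$. We take $B\ge2$ except in Theorem~\ref{thm:average}. Define
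\[
\hat J(f)=\frac1B\sum_{i=1}^Bf(x_i)-\log\Big(\frac1B\sum_{i=1}^Be^{f(y_i)}\Big),\qquad
J_B(f)=\E[\hat J(f)],\qquad
w_i(f)=\frac{e^{f(y_i)}}{\sum_je^{f(y_j)}}.
\]
Jensen's inequality gives $\DV(f)\le J_B(f)\le\E_P[f]-\E_Q[f]$.

\subsection{Algorithm}

At step $k$ the network is $f_k=\theta_k^\top\phi_k$, where $\phi_k$ is its last hidden layer. Each step draws a fresh batch, with objective $\hat J_k$. Starting from $\theta_0=0$, the readout follows the gradient of $\hat J_k$:
\begin{equation}\label{eq:alg}
\theta_{k+1}=\theta_k+\eta G_k,\qquad
G_k=\frac1B\sum_i\phi_k(x_{k,i})-\sum_iw_i(f_k)\,\phi_k(y_{k,i}).
\end{equation}
After $K$ steps and $T=BK$ samples from each distribution, the estimate is the average of the training curve:
\[
\hat D_K=\frac1K\sum_{k=0}^{K-1}\hat J_k(f_k).
\]

Let $(a_i,b_i)$, $i\ge1$, be independent and uniform on $\mathbb S^{n-1}\times[-R,R]$, as in \cite{foss}. We consider two families of networks.

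\paragraph{(N1) Any network with some random units.}
Here $\phi_k=(\phi^0,\psi_k)$, where
\[
\phi^0(x)=\frac1{4R\sqrt m}\big(\sigma(a_i^\top x+b_i)\big)_{i\le m}
\]
is fixed. The remaining units $\psi_k$ may come from any architecture and be trained by any rule that uses only earlier batches. We require only $\|\psi_k(x)\|\le1/2$, which a normalization layer provides.

\paragraph{(N2) A fully trained deep ReLU network.}
Here $\phi=h_L$, where
\[
h_0(x)=(x/R,1)/\sqrt2,\qquad h_l=\sigma(W_lh_{l-1})/(4\sqrt m)\in\R^m.
\]
Initially $W_1$ has rows $(a_i^\top,b_i/R)$, and $W_2,\dots,W_L$ have independent standard Gaussian entries. Every $W_l$ is updated by backpropagation on $\hat J_k$, with the same step size $\eta$.

\subsection{A Formula for the Optimal Batch Objective}

The iteration is unbiased for $J_B$. So the quantity that it tries to compute is
\[
M_B=\sup\{J_B(f):f\text{ bounded and measurable}\}.
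\]
A \emph{selection rule} is a measurable map $\pi$ from $(y_1,\dots,y_B)$ to probability vectors in $\R^B$. It \emph{selects} $P$ if $y_I\sim P$ when the index $I$ is drawn from $\pi$. Its cost is $\kappa(\pi)=\sum_i\pi_i\log(B\pi_i)\in[0,\log B]$. The following result is proved in Appendix~\ref{app:value}.

\begin{proposition}\label{prop:value}
We have $M_B=\min\{\E[\kappa(\pi)]:\pi\text{ selects }P\}$, with $\min\emptyset=\infty$. This value is finite if and only if
\begin{equation}\label{eq:border}
Q(E)^B\le P(E)\qquad\text{for every event }E.
\end{equation}
In that case,
\[
D+(B-1)\,\KL\Big(\frac{BQ-P}{B-1}\,\Big\|\,Q\Big)\le M_B\le\log B.
\]
\end{proposition}

Thus $M_B>D$ whenever $P\ne Q$, and $M_B$ never takes a finite value above $\log B$.

\begin{remark}\label{rem:border}
Condition \eqref{eq:border} is Border's condition for the existence of a symmetric auction with prescribed winning probabilities \cite{border}. It implies $r\le B$ almost surely. Conversely, if $0<r_0\le r\le r_1$, it holds for all $B\ge1+2r_1(1+\log(1/r_0))$. Both facts are checked in Appendix~\ref{app:value}.
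\end{remark}

\subsection{Main Result: Error Bounds}

\begin{assumption}\label{as:smooth}
There are a constant $\xi$ and a function $c$ with $|c|\le C_\Theta$ such that
\[
g(x)+\xi=\E\big[c(a_1,b_1)\,\sigma(a_1^\top x+b_1)\big]\qquad\text{for $Q$-almost all }x.
\]
\end{assumption}

This follows from the smoothness assumption of \cite{foss}. Suppose that $g+\xi$ has a continuous extension to $\R^n$ whose Fourier transform is bounded by $\rho/(1+(2\pi\|\omega\|)^{n+3})$. Then \cite[Appendix B]{foss} gives the representation with $C_\Theta=(2R+4+3\sqrt n+4/R)\,2A_{n-1}(2\pi)^{-n}\rho$, where $A_{n-1}$ is the area of $\mathbb S^{n-1}$.

Define
\[
\beta=1+RC_\Theta,\qquad \eps_B=\E_P\big[\log(1+r/B)\big]\le V/B.
\]
The main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:smooth} hold and let $\eta=1/4$.
\begin{enumerate}
\item[(i)] For every network in (N1) and all $m,B,K$,
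\begin{equation}\label{eq:main}
\E|\hat D_K-D|\le C\Big(\frac{\beta^2}m+\frac{\beta^2}K+\eps_B+K\eps_B^2\Big).
\end{equation}
For (N2) with $m\ge BK+K^3$, the same bound holds for $\E[|\hat D_K-D|\one_{\mathcal G}]$, with $C$ depending only on $L$. Here $\mathcal G$ is an event of probability at least $1-2Le^{-m/2}$ determined by the initialization.
\item[(ii)] Let $Q'=(BQ+P)/(B+1)$. Let $\tilde D$ be any estimator that knows $P$ and sees $T\le B/\eps_B$ independent samples from the second distribution. Then
\[
\max_{\tilde Q\in\{Q,Q'\}}\E_{\tilde Q}\big|\tilde D-\KL(P\|\tilde Q)\big|\ge\frac{D}{4e(D+2)}\,\eps_B.
\]
\end{enumerate}
In particular, if $\eps_B\le1$, $K=\lfloor1/\eps_B\rfloor$ and $m\ge K$, then \eqref{eq:main} is at most $C\beta^2\eps_B$, and (ii) applies at the same sample size. Alternatively, for a budget $T\ge4V$, the choice $B=\lceil\sqrt{VT}\rceil$, $K=\lfloor T/B\rfloor$ turns \eqref{eq:main} into
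\[
C\beta^2\Big(\frac1m+\sqrt{\frac VT}\Big).
\]
\end{theorem}

\begin{remark}
The algorithm does not need to know $\beta$. If $V$ is also unknown, then $B=K=\lfloor\sqrt T\rfloor$ gives error $C(\beta^2/m+(\beta^2+V^2)/\sqrt T)$. The theorem controls the reported number $\hat D_K$. The result of \cite{foss} controls the population value $\DV(f)$ of a trained network, which must then be estimated separately.
\end{remark}

\begin{remark}
The second pair in (ii) is also smooth. Its log ratio is $-\log(1+Be^{-g})$ plus a constant. This is a function of $g$ whose derivatives of each positive order are bounded uniformly in $B$. Its value of $\eps_B$ is at most $3/2$ times that of $(P,Q)$, because $dP/dQ'\le(1+1/B)r$.
\end{remark}

\begin{remark}
In (N1) the trainable layers may move arbitrarily far, and the random units certify the approximation. In (N2) the width places training in the lazy regime of \cite{chizat}. Both cases follow from Lemma~\ref{lem:oracle}, which holds for any bounded last layer and competes with the best fixed readout in hindsight. We do not claim that learned features improve on random ones.
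\end{remark}

Stopped training is also consistent without any smoothness or boundedness of $g$.

\begin{proposition}\label{prop:consistent}
Suppose only that $D<\infty$. Use a network in (N1) with $\eta=1/4$ and $K=\lceil\log B\rceil$. Then $\E|\hat D_K-D|\to0$ as $m,B\to\infty$.
\end{proposition}

\subsection{Training Without Stopping}

The last term of \eqref{eq:main} grows linearly in $K$. The next theorem says exactly when such growth occurs. In this subsection, expectations are conditional on the sequence $(a_i,b_i)$, and ``almost surely'' refers to that sequence. The proofs are in Appendix~\ref{app:long}.

\begin{theorem}\label{thm:long}
Use a network in (N1), with any $\eta>0$. Almost surely, the following hold.
\begin{enumerate}
\item[(i)] If \eqref{eq:border} holds, there are numbers $\delta_m\to0$ such that
\[
M_B-\delta_m-2\eta\le\liminf_{K\to\infty}\E[\hat D_K]\le\sup_K\E[\hat D_K]\le M_B.
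\]
\item[(ii)] If \eqref{eq:border} fails, then for all large $m$ there is $c_1>0$ such that $\E[\hat D_K]\ge c_1K-2\eta$ for all $K$. If also $D<\infty$ and $r$ is bounded away from zero, then $\frac1K\sum_{k<K}\E[\DV(f_k)]\to-\infty$ at least linearly in $K$.
\end{enumerate}
\end{theorem}

To reduce the bias, \cite{belghazi} replaces the denominator of $w_i$ by a moving average:
\[
z_{k+1}=(1-\alpha)z_k+\frac\alpha B\sum_ie^{f_k(y_{k,i})},\qquad z_0=1.
\]
The weights $w_i(f_k)$ in \eqref{eq:alg} then become
\begin{equation}\label{eq:weights}
\omega_{k,i}=\frac{e^{f_k(y_{k,i})}}{Bz_{k+1}}\qquad\text{or}\qquad\omega_{k,i}=\frac{e^{f_k(y_{k,i})}}{Bz_k},
\end{equation}
according to the order of the two updates. The second form with $B=1$ is the algorithm of \cite{foss} without its projection.

\begin{theorem}\label{thm:average}
Let $P\ne Q$, and let $P$ have support $\Omega$. Fix $B\ge1$, $\alpha\in(0,1)$ and either form in \eqref{eq:weights}. Use the features $\phi^0$, with or without an additional constant feature $1/2$. There is $\eta_0>0$ such that, almost surely, for all large $m$ and all $\eta\in(0,\eta_0]$,
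\[
\limsup_{K\to\infty}\frac1K\,\E[\DV(f_K)]<0.
\]
\end{theorem}

This is consistent with \cite{foss}, where the iterates are projected and $\alpha$ decreases with the horizon. The divergence can be slow, and the theorem does not rule out accuracy at intermediate times.

\section{Examples}

The examples below are computed analytically.

\paragraph{The benchmark of \cite{foss}.}
Let $P$ be the standard Gaussian restricted to $[-2,2]^n$, and let $Q$ be uniform on that cube. Then $R=2\sqrt n$, and $g(x)=-\|x\|^2/2$ up to a constant. Since $\E[\sigma(a_1^\top x+b_1)]=(\|x\|^2/n+R^2)/(4R)$, Assumption~\ref{as:smooth} holds with $c=-2Rn$ and $\beta=1+8n^2$. One-dimensional integrals give
\[
D\approx0.127\,n,\qquad\log V\approx0.209\,n,\qquad\log\|r\|_\infty\approx0.514\,n.
\]

Hoeffding's inequality gives $P(g>D+s)\le e^{-s^2/(2n)}$. So $B=\lceil\exp(D+8\sqrt{n\log n})\rceil$ has $\eps_B=O(n^{-7})$. With $m=K=n^5$, networks in (N1) reach error $O(1/n)$ from $e^{D+O(\sqrt{n\log n})}$ samples. This is exponentially smaller than $V$.

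The exponent cannot be improved. For $B=\lfloor e^{D-1}\rfloor$ we have $1\le\eps_B\le1+n$. By Theorem~\ref{thm:main}(ii), any estimator with at most $B/(1+n)$ samples has error bounded away from zero at $Q$ or at $Q'$.

Stability requires the much larger batch size $B\ge\|r\|_\infty$. For large $n$ and $e^{0.128n}\le B\le e^{0.513n}$, a wide network therefore first reports an accurate value and later diverges.

\paragraph{Correlated Gaussians.}
Let $P$ be a correlated Gaussian pair and $Q$ the product of its marginals, as in \cite{belghazi}. Apply $\tanh$ to each coordinate, which leaves $D$ and the law of $r$ unchanged. The ratio is unbounded, so \eqref{eq:border} fails for every $B$ and every nonzero correlation. Stopped training is consistent by Proposition~\ref{prop:consistent}. Unstopped training of a wide network diverges at every batch size by Theorem~\ref{thm:long}.

\section{Conclusion}

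The bias of minibatch MINE does not have to be corrected for the method to be nearly optimal. Its effect is to limit the training time, and condition \eqref{eq:border} decides whether long runs explode. Our analysis uses fresh batches and plain gradient steps for the readout. Open problems include removing the factor $\beta^2$, choosing the stopping time from the data, and treating adaptive optimizers for the readout.

\appendix

\section{Elementary Background Results}

\subsection{The Gibbs Identity}

For a probability vector $\pi$ and a scalar or vector function $f$, set
\[
\ell_\pi(f)=\frac1B\sum_if(x_i)-\sum_i\pi_if(y_i).
\]
Expanding $\KL(\pi\|w(f))$ gives, for scalar $f$,
\begin{equation}\label{eq:gibbs}
\hat J(f)=\kappa(\pi)+\ell_\pi(f)-\KL(\pi\|w(f)).
\end{equation}
We will also use
\begin{equation}\label{eq:max}
\max_if(y_i)-\log B\le\log\Big(\frac1B\sum_ie^{f(y_i)}\Big)\le\max_if(y_i).
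\end{equation}

\subsection{Random ReLU Units}

Let $\mathcal R$ be the space of functions $h(x)=\E[c(a_1,b_1)\sigma(a_1^\top x+b_1)]$ with $c$ bounded.

\begin{lemma}\label{lem:relu}
If $h\in\mathcal R$ has $|c|\le C_\Theta$, there is a vector $u$, depending only on the $(a_i,b_i)$, with
\[
\|u\|\le4RC_\Theta,\qquad\E\|u^\top\phi^0-h\|_\infty^2\le64R^2C_\Theta^2/m.
\]
The space $\mathcal R$ is dense in $C(\Omega)$. Almost surely, so is the span of the units $\sigma(a_i^\top x+b_i)$, $i\ge1$.
\end{lemma}

\begin{proof}
Take $u_i=4Rc(a_i,b_i)/\sqrt m$, so that $u^\top\phi^0$ is an average of $m$ independent functions with mean $h$. Apply symmetrization and the contraction inequality \cite[Theorem 4.12]{ledoux}, each of which costs a factor $4$ in the second moment. With independent random signs $e_i$, this bounds the mean squared error by
\[
\frac{16C_\Theta^2}{m^2}\,\E\sup_{x\in\Omega}\Big|\sum_ie_i(a_i^\top x+b_i)\Big|^2\le\frac{64R^2C_\Theta^2}m.
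\]

Both closures contain every unit with $(a,b)\in\mathbb S^{n-1}\times[-R,R]$. For $\mathcal R$, concentrate $c$ near $(a,b)$. For the span, use that the sequence $(a_i,b_i)$ is almost surely dense. On $\Omega$ we have $\sigma(a^\top x+R)+\sigma(-a^\top x+R)=2R$, so the closures contain the constants. They therefore contain all continuous piecewise linear functions of $a^\top x$, and hence all exponentials $e^{v^\top x}$. The Stone--Weierstrass theorem finishes the proof.
\end{proof}

\subsection{Importance Weights}

Let $s=\frac1B\sum_ir(y_i)$. Let $\pi^*_i=r(y_i)/(Bs)$, with $\pi^*$ uniform if $s=0$. Put
\[
\tau=\E_P\Big[\frac r{r+B}\Big].
\]
Then $\tau\le\eps_B$. Applying Jensen's inequality to $\E_Q[r^2/(r+B)]$ gives $\tau\ge1/(B+1)$.

\begin{lemma}\label{lem:weights}
If $\psi$ is vector valued and $\|\psi(x)\|\le1$ for all $x$, then
\[
\|\E\ell_{\pi^*}(\psi)\|\le2\tau,\qquad\E\|\ell_{\pi^*}(\psi)\|^2\le C\tau.
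\]
If $|g|\le U$ almost surely for some $U\ge1$, then
\[
|\E\kappa(\pi^*)-D|\le CU\tau,\qquad\E(\kappa(\pi^*)-D)^2\le CU^2\tau.
\]
If only $D<\infty$, then $\tau\log B\to0$ and $\E|\kappa(\pi^*)-D|\to0$ as $B\to\infty$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law selected by $\pi^*$. Jensen's inequality over $y_2,\dots,y_B$ gives
\[
\frac{d\nu}{dQ}(y)=B\,\E[\pi_1^*\mid y_1=y]\ge\frac{Br(y)}{r(y)+B}.
\]
So the total variation distance between $P$ and $\nu$ is at most $\tau$. This proves the first bound.

Let $\tilde r=r\one\{r\le B\}$, $\tilde s=\frac1B\sum_i\tilde r(y_i)$ and $Z=\frac1B\sum_i\tilde r(y_i)\psi(y_i)$. We have $P(r>B)\le2\tau$ and $\E_Q[\tilde r^2]/B\le2\tau$. Splitting into squared bias and variance gives
\[
|\E\tilde s-1|\le2\tau,\qquad\E(\tilde s-1)^2\le4\tau,\qquad\E\|Z-\E_P\psi\|^2\le4\tau.
\]
Let $\mathcal E$ be the event that $|\tilde s-1|\le1/2$ and all $r(y_i)\le B$. Since $BQ(r>B)\le P(r>B)$, we have $\Pr(\mathcal E^c)\le18\tau$.

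On $\mathcal E$, the vector $\sum_i\pi_i^*\psi(y_i)$ equals $Z/\tilde s$. Its norm is at most one, so it is within $|\tilde s-1|$ of $Z$. Off $\mathcal E$, it is within $2$ of $\E_P\psi$. Its mean squared distance from $\E_P\psi$ is therefore at most $C\tau$. The average of the $\psi(x_i)$ has mean squared error at most $1/B\le2\tau$. This proves the second bound.

Next, write $\kappa(\pi^*)=\sum_i\pi_i^*g(y_i)-\log s$. If $|g|\le U$, the bounds just proved apply to the first term with $\psi=g/U$. For the second term, $|\log s|\le U$ always, and $s=\tilde s\in[1/2,3/2]$ on $\mathcal E$. Hence
\[
|\log s-(\tilde s-1)|\le(\tilde s-1)^2+(U+1)\one_{\mathcal E^c},\qquad
(\log s)^2\le4(\tilde s-1)^2+U^2\one_{\mathcal E^c}.
\]
Taking expectations gives $|\E\log s|\le CU\tau$ and $\E(\log s)^2\le CU^2\tau$.

Finally, suppose only that $D<\infty$. Separating the cases $B\le r^2$ and $B>r^2$ gives $\frac r{r+B}\log B\le1+2\max\{g,0\}$. So $\tau\log B\to0$ by dominated convergence. The law of large numbers gives $\kappa(\pi^*)\to D$ in probability. On $\mathcal E$, we have $0\le\kappa(\pi^*)\le\log2+\frac2B\sum_i|r\log r|(y_i)$, and these bounds are uniformly integrable. The event $\mathcal E^c$ contributes at most $18\tau\log B$ to the mean. So the convergence holds in $L^1$.
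\end{proof}

\section{Proof of Proposition~\ref{prop:value}}\label{app:value}

By \eqref{eq:gibbs}, $J_B(f)=\min_\pi\E[\kappa(\pi)+\ell_\pi(f)]$. The selection rules form a weakly compact convex subset of $L^2(Q^{\otimes B};\R^B)$. The expression being minimized is convex and weakly lower semicontinuous in $\pi$. It is affine and continuous in $f$. Sion's minimax theorem therefore allows us to exchange $\sup_f$ and $\min_\pi$. The supremum of $\E\ell_\pi(f)$ is zero if $\pi$ selects $P$ and infinite otherwise. This proves the formula.

Suppose \eqref{eq:border} holds. Applying it to the sets $\{f\le t\}$ shows that $f(x_1)$ is stochastically smaller than $\max_if(y_i)$. By \eqref{eq:max}, $J_B(f)\le\log B$. If instead \eqref{eq:border} fails at $E$, then \eqref{eq:max} gives $J_B(-t\one_E)\ge t(Q(E)^B-P(E))\to\infty$.

For the lower bound, let $\pi$ select $P$, and let $I$ be the selected index. Then $\E\kappa(\pi)$ is the KL divergence of the law of $(I,y_1,\dots,y_B)$ from $\mathrm{Uniform}\otimes Q^{\otimes B}$. The chain rule and superadditivity with respect to a product measure give
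\[
\E\kappa(\pi)\ge\E\sum_{j=1}^B\KL\big(\mathrm{Law}(y_j\mid I)\,\|\,Q\big).
\]
By convexity, the term $j=I$ contributes at least $D$. The other terms contribute at least $(B-1)\KL(\bar Q\|Q)$, where $\bar Q$ is the law of a uniformly chosen unselected point. Since $P+(B-1)\bar Q=BQ$, the proposition follows.\hfill$\blacksquare$

\medskip
We now check Remark~\ref{rem:border}. Taking complements in \eqref{eq:border} gives $P(A)\le1-(1-Q(A))^B\le BQ(A)$, so $r\le B$. For the converse, let $q=Q(E^c)$. If $q\le1/(2r_1)$, then $P(E)\ge1-r_1q\ge e^{-2r_1q}\ge Q(E)^B$. Otherwise $Q(E)^{B-1}\le e^{-(B-1)/(2r_1)}\le r_0$, and $P(E)\ge r_0Q(E)\ge Q(E)^B$.

\section{Proof of the Main Result}\label{app:main}

We first show that the training curve tracks the cost of the importance weights. We then bound the approximation term for each family of networks.

\subsection{Optimization Error for an Arbitrary Network}

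Let $\pi^*_k$ be the importance weights of batch $k$. Set
\[
\kappa_k=\kappa(\pi_k^*),\qquad\zeta_k=\ell_{\pi_k^*}(\phi_k),\qquad\Delta_k(u)=\KL\big(\pi_k^*\,\|\,w(u^\top\phi_k)\big).
\]
Then \eqref{eq:gibbs} reads
\begin{equation}\label{eq:split}
\hat J_k(u^\top\phi_k)=\kappa_k+u^\top\zeta_k-\Delta_k(u).
\end{equation}

\begin{lemma}\label{lem:oracle}
Suppose that $\phi_k$ is determined before batch $k$ is drawn, and that $\|\phi_k(x)\|\le1$ for all $x$ and $k<K$. Let $\eta=1/4$ and $U>0$, and put
\[
\mathcal A=\E\min_{\|u\|\le U}\frac1K\sum_{k<K}\Delta_k(u).
\]
Then
\[
\E\Big|\hat D_K-\frac1K\sum_{k<K}\kappa_k\Big|\le C\Big(\mathcal A+\frac{U^2}K+\tau+K\tau^2\Big).
\]
\end{lemma}

\begin{proof}
We have $\|G_k-\zeta_k\|\le\|\pi_k^*-w(f_k)\|_1$. Pinsker's inequality gives
\[
\|G_k\|^2\le2\|\zeta_k\|^2+4\Delta_k(\theta_k).
\]
The map $u\mapsto\hat J_k(u^\top\phi_k)$ is concave, with gradient $G_k$ at $\theta_k$. So \eqref{eq:split} gives
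\[
G_k^\top(\theta_k-u)\le(\theta_k-u)^\top\zeta_k-\Delta_k(\theta_k)+\Delta_k(u).
\]
Expanding the update with $\eta=1/4$, we obtain
\[
\|\theta_{k+1}-u\|^2+\tfrac14\Delta_k(\theta_k)\le\|\theta_k-u\|^2+\tfrac12(\theta_k-u)^\top\zeta_k+\tfrac12\Delta_k(u)+\tfrac18\|\zeta_k\|^2.
\]
This holds on every sample path and for every $u$. Sum over $k<j$, where $j\le K$. Use $\|\theta_j\|^2\le2\|\theta_j-u\|^2+2U^2$ and $\Delta_k\ge0$, and minimize over $\|u\|\le U$. Taking expectations and using Lemma~\ref{lem:weights} for $\E\|\zeta_k\|^2$ gives
\begin{equation}\label{eq:sum}
\E\|\theta_j\|^2+\sum_{k<j}\E\Delta_k(\theta_k)\le C\big(U^2+K\mathcal A+K\tau+N_j\big),
\end{equation}
where
\[
N_j=\E\Big|\sum_{k<j}\theta_k^\top\zeta_k\Big|+U\,\E\Big\|\sum_{k<j}\zeta_k\Big\|.
\]

Define
\[
S^2=U^2+\max_{j\le K}\E\|\theta_j\|^2,\qquad H^2=U^2+K\mathcal A+K\tau+K^2\tau^2.
\]
The number $S$ is finite because $\|G_k\|\le2$. By Lemma~\ref{lem:weights}, given the past, $\zeta_k$ has mean of norm at most $2\tau$ and second moment at most $C\tau$. Separating the conditional means from the martingale differences gives
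\[
N_j\le CS\big(K\tau+\sqrt{K\tau}\big)\le CSH.
\]
Thus \eqref{eq:sum} implies $S^2\le C(H^2+SH)$, and so $S\le CH$. It follows that $N_K+\sum_{k<K}\E\Delta_k(\theta_k)\le CH^2$. Now sum \eqref{eq:split} with $u=\theta_k$ and divide by $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Assumption~\ref{as:smooth} gives $|g+\xi|\le2RC_\Theta$. Since $\E_Q[e^g]=1$, we also have $|\xi|\le2RC_\Theta$, so $|g|\le4\beta$. The $\kappa_k$ are i.i.d., and Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:kappa}
\E\Big|\frac1K\sum_{k<K}\kappa_k-D\Big|\le C\beta\big(\tau+\sqrt{\tau/K}\big)\le C\Big(\frac{\beta^2}K+\tau+K\tau^2\Big).
\end{equation}
Let $d_i=u^\top\phi_k(y_{k,i})-g(y_{k,i})-\xi$. Since $\pi_k^*=w(g)$, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\Delta_k(u)=\log\sum_i\pi^*_{k,i}e^{d_i}-\sum_i\pi^*_{k,i}d_i\le\frac12\max_id_i^2.
\end{equation}

\paragraph{Networks in (N1).}
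Here $\|\phi^0(x)\|\le1/2$, so $\|\phi_k(x)\|\le1$. Take $u$ from Lemma~\ref{lem:relu}, with zeros on the trainable units. With $U=4\beta$, inequality \eqref{eq:hoeffding} gives $\mathcal A\le C\beta^2/m$. Lemma~\ref{lem:oracle}, inequality \eqref{eq:kappa} and $\tau\le\eps_B$ prove \eqref{eq:main}.

\paragraph{The network (N2).}
Let $\mathcal G$ be the event that every initial $W_l$ has operator norm at most $3\sqrt m$. This always holds for $l=1$. For each other layer it fails with probability at most $2e^{-m/2}$ \cite[Corollary 5.35]{vershynin}. We work on $\mathcal G$.

While all operator norms are at most $4\sqrt m$, every layer is $1$-Lipschitz and $\|h_l\|\le1$. During this time $\|\theta_k\|\le k/2$, and the backpropagated gradient of $\hat J_k$ in $W_l$ has Frobenius norm at most $\|\theta_k\|/(2\sqrt m)$. So each $W_l$ moves by at most $K^2/\sqrt m\le\sqrt m$. By induction, these bounds persist for all $K$ steps. Changing one layer at a time gives
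\begin{equation}\label{eq:drift}
\sup_x\|\phi_k(x)-\phi_0(x)\|\le LK^2/m.
\end{equation}

We build a readout from the initial weights. Set $u_{1,i}=4\sqrt2Rc(a_i,b_i)/\sqrt m$ and $u_l=8W_lu_{l-1}/\sqrt m$. Then $\|u_l\|\le U:=6\cdot24^{L-1}\beta$. For $Q$-almost every $x$, the variable $u_1^\top h_1(x)$ has mean $g(x)+\xi$ and variance at most $4\beta^2/m$. If $v_1,\dots,v_m$ are the rows of $W_l$ with $l\ge2$, then
\[
u_l^\top h_l(x)=\frac2m\sum_i(v_i^\top u_{l-1})\,\sigma\big(v_i^\top h_{l-1}(x)\big).
\]
Given the earlier layers, this has mean $u_{l-1}^\top h_{l-1}(x)$ and variance at most $12\|u_{l-1}\|^2\|h_{l-1}(x)\|^2/m$. Hence, with $C$ depending on $L$,
\[
\E\big[\one_{\mathcal G}\,(u_L^\top\phi_0(x)-g(x)-\xi)^2\big]\le C\beta^2/m.
\]

Apply Lemma~\ref{lem:oracle} conditionally on the initialization, with comparator $u_L$. In \eqref{eq:hoeffding}, bound the largest initial squared error on a batch by the sum over its $B$ points, and add \eqref{eq:drift}. This gives
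\[
\E[\one_{\mathcal G}\mathcal A]\le C\beta^2\Big(\frac Bm+\frac{K^4}{m^2}\Big)\le\frac{C\beta^2}K.
\]
Together with \eqref{eq:kappa}, this proves the claim.

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

The two divergences differ by
\[
\gamma=\E_P\log\frac{B+r}{B+1}=\eps_B-\log(1+1/B).
\]
Concavity of the logarithm gives $\gamma\ge D/(B+1)$. Since $\log(1+1/B)\le2/(B+1)$, it follows that $\gamma\ge D\eps_B/(D+2)$. Also,
\[
\KL(Q'\|Q)=\frac B{B+1}\,\E_Q\log\frac{B+r}{B+1}+\frac\gamma{B+1}\le\frac{\eps_B}B,
\]
because the first term is non-positive. So the laws $\mu,\mu'$ of the $T$ samples satisfy $\KL(\mu'\|\mu)\le1$. By \cite[Lemma 2.6]{tsybakov}, $\int\min(d\mu,d\mu')\ge\frac12e^{-\KL(\mu'\|\mu)}\ge1/(2e)$. The sum of the two risks is at least $\gamma\int\min(d\mu,d\mu')$, which proves (ii).

The last statements of the theorem follow by substitution. For the first, $1/(2\eps_B)\le K\le1/\eps_B$. For the second, $\frac14\sqrt{T/V}\le K\le\sqrt{T/V}$ and $\eps_B\le\sqrt{V/T}$.\hfill$\blacksquare$

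\subsection{Proof of Proposition~\ref{prop:consistent}}

Fix $\delta>0$. By Lemma~\ref{lem:relu}, there is $h\in\mathcal R$ with $\DV(h)\ge D-\delta$. Let $u$ be its readout from that lemma, with zeros on the trainable units. Its norm is bounded by some $U$ independent of $m$. Take expectations in \eqref{eq:split}, and use $J_B\ge\DV$ and Lemma~\ref{lem:weights}:
\[
\mathcal A\le\E\kappa_0+2U\tau-\DV(h)+2\E\|u^\top\phi^0-h\|_\infty\le\delta+o(1).
\]
Lemma~\ref{lem:weights} also gives $K\tau\to0$ and $\E|\kappa_0-D|\to0$. So Lemma~\ref{lem:oracle} yields $\limsup\E|\hat D_K-D|\le C\delta$. Now let $\delta\to0$.\hfill$\blacksquare$

\section{Proofs for Training Without Stopping}\label{app:long}

\subsection{Proof of Theorem~\ref{thm:long}}

Since $f_k$ is bounded and independent of batch $k$,
\[
\E[\hat D_K]=\frac1K\sum_{k<K}\E[J_B(f_k)]\le M_B.
\]
Concavity and $\|G_k\|\le2$ give
\[
\|\theta_{k+1}-u\|^2\le\|\theta_k-u\|^2+2\eta\big(\hat J_k(f_k)-\hat J_k(u^\top\phi_k)\big)+4\eta^2.
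\]
For $u$ supported on the random units, summing gives
\begin{equation}\label{eq:regret}
\E[\hat D_K]\ge J_B(u^\top\phi^0)-\frac{\|u\|^2}{2\eta K}-2\eta.
\end{equation}
We have $|J_B(f)-J_B(f')|\le\E_P|f-f'|+B\,\E_Q|f-f'|$, and $C(\Omega)$ is dense in $L^1(P+Q)$. So Lemma~\ref{lem:relu} shows that $\sup_uJ_B(u^\top\phi^0)\to M_B$ almost surely as $m\to\infty$. This proves (i).

If \eqref{eq:border} fails, this supremum exceeds $\log B$ for all large $m$. By the left inequality in \eqref{eq:max}, some unit vector $v$ then has
\[
\gamma:=\E_P[v^\top\phi^0]-\E\max_iv^\top\phi^0(y_i)>0.
\]
By the right inequality, $J_B(tv^\top\phi^0)\ge t\gamma$ for all $t>0$. Taking $u=\eta K\gamma v$ in \eqref{eq:regret} gives $\E[\hat D_K]\ge\eta\gamma^2K/2-2\eta$.

Now suppose $r\ge r_0$, where $0<r_0<1$. Shift a bounded $f$ so that $\E_Q[e^f]=1$, and hence $\DV(f)=\E_P[f]$. The Donsker--Varadhan inequality gives $\E_P[f_+]\le D+\log2$. Therefore
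\[
J_B(f)\le\DV(f)+\E_Q[f_-]\le\DV(f)+\frac{D+\log2-\DV(f)}{r_0}.
\]
Equivalently, $(1-r_0)\DV(f)\le D+\log2-r_0J_B(f)$. Averaging over the $f_k$ proves (ii).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:average}}

The weights \eqref{eq:weights} need not sum to one. We show that their sum errs on average in a fixed direction, unless the network is nearly constant. In this proof, $C$ may depend on $\alpha$ and $B$.

Condition on the past and omit the index $k$. The variables $s_i=e^{f_k(y_{k,i})}/z_k$ are then i.i.d. Let $\bar s$ be their average, and set
\[
\lambda=\log\frac{z_{k+1}}{z_k}=\log(1-\alpha+\alpha\bar s),\qquad W=\sum_i\omega_i,\qquad Y=\sum_i\Big|\omega_i-\frac1B\Big|.
\]
In the first form of \eqref{eq:weights}, $1-W=\frac{1-\alpha}\alpha(e^{-\lambda}-1)$. In the second, $W-1=\frac1\alpha(e^\lambda-1)$. So in both cases
\begin{equation}\label{eq:mass}
\varsigma(1-W)=\Gamma+c_\alpha\lambda,\qquad|c_\alpha|\le1/\alpha.
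\end{equation}
In the first form, $\varsigma=1$ and $\Gamma=\frac{1-\alpha}\alpha(e^{-\lambda}-1+\lambda)$. In the second, $\varsigma=-1$ and $\Gamma=\frac1\alpha(e^\lambda-1-\lambda)$.

\begin{lemma}\label{lem:mass}
For each $\delta>0$ there is $\Lambda>0$, depending only on $\delta,\alpha,B$, such that $\E Y\le\delta+\Lambda\E\Gamma$ for every law of $s_1$.
\end{lemma}

\begin{proof}
Let $d(X,X')=\E\min\{1,|X-X'|\}$. Replacing $s_1$ by an independent copy $s_1'$ changes $\bar s$ by $(s_1'-s_1)/B$. So $d(s_1,s_1')\le2Bd(\bar s,1)$, and
\[
d(s_1,1)\le d(\bar s,1)+\sum_jd(s_1,s_j)\le(1+2B^2)\,d(\bar s,1).
\]
In the first form, $Y$ is a bounded function of $(s_1,\dots,s_B)$ that is Lipschitz on $[0,2]^B$ and vanishes at $(1,\dots,1)$. Hence $\E Y\le C\E\varphi(\bar s)$ with $\varphi(s)=\min\{1,|s-1|\}$. In the second form, $Y=\bar s-1+\frac2B\sum_i(1-s_i)_+$, so the same bound holds with $\varphi(s)=|s-1|$.

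As a function of $\bar s\ge0$, $\Gamma$ is continuous and positive except at $1$. In both forms, $\Gamma/\varphi$ stays bounded away from zero as $\bar s\to\infty$. So $C\varphi\le\delta+\Lambda\Gamma$ for large enough $\Lambda$.
\end{proof}

Since $P\ne Q$, there is a continuous $h$ with $|h|\le1$ and $\E_P[h]-\E_Q[h]=4\delta>0$. Note that $\delta\le1/2$. Take $\Lambda$ from Lemma~\ref{lem:mass}, and set $\eta_0=\alpha\delta/(8\Lambda)$. By Lemma~\ref{lem:relu}, almost surely for all large $m$ there is $v$, supported on the ReLU units, with
\[
\|v^\top\phi^0-h-2\Lambda\varsigma\|_\infty\le\delta/2.
\]
For fixed $K$ the iterates are bounded, so all expectations below are finite. Using $W_k\le1+Y_k$, then \eqref{eq:mass} and Lemma~\ref{lem:mass},
\begin{align*}
\E[v^\top G_k]&\ge4\delta-\E Y_k+2\Lambda\varsigma\,\E[1-W_k]-\tfrac\delta2(2+\E Y_k)\\
&\ge\delta+\tfrac34\E Y_k+2\Lambda c_\alpha\E\lambda_k.
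\end{align*}
The last term telescopes, since $\sum_{k<K}\lambda_k=\log z_K$. The number $z_K$ is a convex combination of $1$ and values of the $e^{f_k}$, so
\[
|\log z_K|\le\max_{k<K}\|\theta_k\|\le\eta\sum_{k<K}(2+Y_k).
\]
For $\eta\le\eta_0$ we have $2\Lambda|c_\alpha|\eta\le\delta/4$. Summing over $k$ therefore gives
\begin{equation}\label{eq:escape}
v^\top\E[\theta_K]\ge\eta\delta K/2.
\end{equation}

It remains to convert this growth into a loss in the objective. Almost surely, the kinks of the units lie on distinct hyperplanes that meet the interior of $\Omega$. So $u^\top\phi^0$ is non-constant on $\Omega$ for every $u\ne0$. Since $P\ll Q$ and $P$ has full support,
\[
\lim_{t\to\infty}\frac1t\DV(tu^\top\phi^0)=\E_P[u^\top\phi^0]-\max_\Omega u^\top\phi^0<0.
\]
A finite concave function on $\R^m$ with negative asymptotic slope in every direction is at most $c_2-c_3\|u\|$ for some $c_2,c_3>0$. The constant feature does not affect $\DV$. Let $\bar u_K$ be the ReLU coordinates of $\E[\theta_K]$. Jensen's inequality and \eqref{eq:escape} give
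\[
\E[\DV(f_K)]\le\DV(\bar u_K^\top\phi^0)\le c_2-\frac{c_3\eta\delta}{2\|v\|}\,K.
\]
\hfill$\blacksquare$

\end{document}
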